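# From single steps to distances on unweighted graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

The Laplace transformed hitting time (LTHT) of a reweighted random walk estimates the latent distance between two vertices of an unweighted directed graph. The existing argument for its consistency, due to Hashimoto, Sun, and Jaakkola, passes through a reflected diffusion limit, Bessel functions, and heat kernel estimates.

We give an elementary proof that stays on the graph: we compute two moments of a single step and apply optional stopping twice. The published statement needs two corrections, a normalizing constant and a one-line smoothing of the density estimate, and we prove that it is false without them. Our proof also covers the unsmoothed walk whenever that walk has the Brownian limit on which the original argument relies.

## 1 Introduction

A similarity measure on a network is consistent if it recovers the distances between the latent positions of the vertices. The main theorem of Hashimoto, Sun, and Jaakkola [9, Theorem 4.5] asserts this for the logarithm of the LTHT. Their argument, the only one we know of, has four ingredients: the Stroock–Varadhan limit theorem with reflection, continuity of hitting times on Skorokhod space, Bessel asymptotics, and a comparison of free, killed, and reflected heat kernels.

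We replace all four by one observation. If $f$ is smooth and $\lambda$ is matched to the discount rate $\beta$, then $\exp(\lambda f(X_t)-\beta t)$ decreases on average where $|\nabla f|<1$ and increases on average where $|\nabla f|>1$. A nearly linear $f$ bounds the LTHT from above, and a quadratic $f$ bounds it from below. The only tools are Bernstein's inequality, Taylor's formula, and optional stopping. The result (Theorem 3.4) holds at the scale $\beta=\Theta(g_n^2)$ of [9], where $g_n$ is the edge length scale, and also throughout $g_n^2\ll\beta\ll1$.

Two corrections to the statement are required. First, one step has variance $\sigma^2g_n^2$ per coordinate for a kernel constant $\sigma<1$, so the estimator needs a factor $\sigma$. Second, a consistent density estimate may oscillate enough to push the walk in one direction (Theorem 4.2). We therefore smooth the estimate, after which no rate of consistency is needed. Corollary 4.1 treats the unsmoothed walk.

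Our argument draws on three lines of earlier work.

**Quasi-walk metrics:** The log-LTHT is a form of the free energy distance [10]. The graph model, the reweighted walk, and the consistency statement come from [8, 9]. We use none of the results of those papers.

**Small-noise asymptotics:** The continuum version of the theorem is Varadhan's formula [14]. Evans and Ishii [5] proved it by viscosity methods, and Berti and Magnanini [1] used explicit radial barriers. Our proof is a discrete barrier argument in this tradition, phrased through Wald-type exponential martingales. Bending a test function near the boundary is a standard device for Neumann problems [11].

**Nonparametric statistics:** One-step moment estimates are standard for graph Laplacians [2, 13], as are the half-space approximation at the boundary [4] and uniformity over bandwidths [6]. Cheng and Wu [3] noted that uniform consistency without derivative control is an obstacle to Laplacian convergence. Our smoothing is McShane's formula [12].

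## 2 Reweighted random walks on networks

### 2.1 Definition of a spatial graph

We use the model of [8, 9]. As in [8], $D\subset\mathbb R^d$ is a compact connected domain with smooth boundary. The points $x_1,x_2,\ldots$ are i.i.d. from a density $p$ on $D$ with bounded $\nabla\log p$, so $p$ is Lipschitz and bounded below. Let $\mathcal X_n=\{x_1,\ldots,x_n\}$.

**Definition 2.1** (Spatial graph). *Let $h:[0,\infty)\to[0,1]$ be piecewise continuous, zero on $(1,\infty)$, and positive and left-continuous at $1$. Given the points and radii $\varepsilon_n(x)$, the graph $G_n$ contains each edge $x\to y$, for $x\ne y$ in $\mathcal X_n$, independently with probability $h(|x-y|/\varepsilon_n(x))$. Its adjacency matrix is $A$.*

There are constants $g=g_n$ and a continuous $\bar\varepsilon>0$ on $D$ such that
$$g\to0,\qquad ng^{d+2}/\log n\to\infty,\qquad \varepsilon_n/g\to\bar\varepsilon\quad\text{uniformly, a.s.}$$

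The concentration estimates in [8, 9] treat the radii as fixed. We make their dependence on the sample explicit:

**(R)** Either $\varepsilon_n(x)$ is a deterministic function of $x$, or it is the distance from $x$ to another vertex, or $h$ has bounded variation. In the last case the radii may depend on the sample arbitrarily.

The indicator and truncated Gaussian kernels of [9] both have bounded variation.

Constants $c,C$ and the symbols $O(\cdot),o(\cdot)$ are uniform over vertices. We need one concentration bound. By Bernstein's inequality, a sum of independent $O(1)$ terms with total variance $O(ng^d)$ misses its mean by more than $ng^{d+1}$ with probability at most $2e^{-cng^{d+2}}=n^{-\omega(1)}$. Borel–Cantelli then gives:

**(B)** Almost surely, for large $n$, polynomially many such sums all lie within $ng^{d+1}$ of their means.

### 2.2 Definition of the walk

As in [9], we are given positive estimators with $\hat p\to p$ and $\hat\varepsilon\to\bar\varepsilon$ uniformly on $\mathcal X_n$, a.s. We take $\hat\varepsilon\ge1$, which can be arranged by dividing $g$ by a constant.

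Fix $L>\operatorname{Lip}(p)\max\bar\varepsilon$, let $d_G$ be graph distance with directions ignored, and set
$$\tilde p(x)=\min_{y\in\mathcal X_n}\{\hat p(y)+Lg\,d_G(x,y)\}.\tag{1}$$
This function changes by at most $Lg$ along an edge, and it equals $\hat p$ if $\hat p$ already has that property. For large $n$ the true density has that property, so $p-\max|\hat p-p|\le\tilde p\le\hat p$. Hence $\tilde p\to p$ uniformly, and
$$\tilde p(y)/\tilde p(x)=1+O(g)\quad\text{for every edge }x\to y.\tag{2}$$

The *reweighted walk* $X_t$ stays at $x$ with probability $1-\hat\varepsilon(x)^{-2}$. Otherwise it moves to an out-neighbor $y$ chosen with probability proportional to $1/\tilde p(y)$. This is the walk of [9, Theorem 4.1] for the consistent estimator $\tilde p$.

**Definition 2.2** ($s$-neighborhood). *The weight of a directed path is the sum of $\hat\varepsilon$ over the tails of its edges. The set $\mathsf{NB}^s_n(x)$ consists of the vertices reachable from $x$ by a path of weight at most $s/g$.*

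Finally, let $Z\in\mathbb R^d$ have density proportional to $h(|z|)$, and put $\sigma^2=\mathbb E Z_1^2$. For the indicator kernel, $\sigma^2=1/(d+2)$.

## 3 Consistency of the LTHT

The proof has four steps: (1) we compute the moments of one jump; (2) we turn them into super- and submartingales; (3) we place the $s$-neighborhood between two balls; (4) we apply optional stopping.

Fix a smooth function $\rho$ on $\mathbb R^d$ that equals the signed distance to $\partial D$ near $\partial D$, is nonnegative on $D$, and satisfies $|\nabla\rho|\le1$. A smooth truncation of the signed distance will do. On $\partial D$, the vector $\nu=\nabla\rho$ is the inward unit normal.

**(1) Moments of a single step:** The boundary distorts the second moment, but it also supplies an inward drift of at least the same order.

**Lemma 3.1** (Local moments). *Let $X_0=x$ and $\xi=(X_1-x)/g$. Almost surely, for large $n$,*
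$$\mathbb E_x\xi=\theta(x)\nu(x)+O(g),\qquad \mathbb E_x\xi\xi^{\mathsf T}=\sigma^2I+O(\theta(x))+o(1),$$
*where $\theta(x)\ge0$ vanishes unless $x$ is within $\varepsilon_n(x)$ of $\partial D$.*

*Proof.* Put $r=\varepsilon_n(x)$. For a monomial $F$ of degree at most two, let $\Phi(y)=F((y-x)/g)/p(y)$. We claim that
$$\sum_{y\in\mathcal X_n\setminus\{x\}}h(|y-x|/r)\,\Phi(y)=n\int_D h(|y-x|/r)\,F((y-x)/g)\,dy+O(ng^{d+1}).\tag{3}$$
For deterministic radii this is (B), conditionally on $x$. If $r$ is the distance to another vertex, condition also on each candidate for that vertex in turn.

If $h$ has bounded variation, apply (B) to the sums of $\Phi^+$ and $\Phi^-$ over the balls about $x$ with radii in $g^2\mathbb Z\cap[0,Cg]$. Consecutive balls differ in volume by $O(g^{d+1})$, so monotonicity extends the estimate to all open and closed balls about $x$ of radius at most $r$. The function $h(|\cdot-x|/r)$ is a signed mixture of their indicators with bounded total mass, and (3) follows.

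Given the points, a further use of (B) replaces $h(|y-x|/r)$ by $A_{xy}$ on the left of (3). By (2), the transition weights $1/\tilde p(y)$ are proportional to $(1+O(g))/p(y)$. Now divide (3) by its case $F=1$. Conditionally on moving, the first two moments of $(X_1-x)/r$ are therefore, up to $O(g)$, those of $Z$ conditioned on $x+rZ\in D$.

Let $a=\operatorname{dist}(x,\partial D)/r$ and $q=\mathbb P(Z_1>a)\le1/2$. If $a\ge1$, the conditioning is vacuous and $q=0$. If $a<1$, replace $\partial D$ by its tangent plane at the point nearest $x$. This changes the event by probability $O(g)$ and turns it into $Z\cdot\nu(x)\ge-a$. In both cases, rotational symmetry gives the two moments, up to $O(g)$, as
$$\frac{\mathbb E[Z_1;Z_1>a]}{1-q}\,\nu(x)\qquad\text{and}\qquad\sigma^2I+O(q).$$
Set
$$\theta(x)=\frac{r}{g\,\hat\varepsilon(x)^2}\cdot\frac{\mathbb E[Z_1;Z_1>a]}{1-q}.$$
Then $q=O(\theta)$, because $\mathbb E[Z_1;Z_1>a]\ge q\,\mathbb E[Z_1\mid Z_1>0]$. The walk moves with probability $\hat\varepsilon(x)^{-2}$, and $r/(g\hat\varepsilon(x))\to1$, so both formulas follow. □

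**(2) Exponential super- and submartingales:** For $\hat\beta>0$, write
$$\lambda=\sqrt{2\hat\beta}/\sigma,\qquad\beta=\hat\beta g^2=\tfrac12\sigma^2\lambda^2g^2.$$

**Lemma 3.2** (Barriers). *Let $f$ be smooth on $\mathbb R^d$ and $M_t=\exp(\lambda f(X_t)-\beta t)$. In each case below there is $\Lambda$ such that the conclusion holds for all large $n$ and all $\lambda\in[\Lambda,1/(\Lambda g)]$.*

*(a) If $|\nabla f|<1$ on $D$ and $\nu\cdot\nabla f<0$ on $\partial D$, then $M_t$ is a supermartingale.*

*(b) If $|\nabla f|>1$ on a compact set $U\subset\operatorname{int}D$, then $M_t$, stopped on leaving $U$, is a submartingale.*

*Proof.* Let $J=\lambda(f(X_1)-f(x))=\lambda g\,\nabla f(x)\cdot\xi+O(\lambda g^2)$. Insert Lemma 3.1 into $e^J=1+J+J^2/2+O(\lambda^3g^3)$ and subtract $e^\beta=1+\beta+O(\beta^2)$. This gives
$$\mathbb E_xe^J-e^\beta=\beta\Big(|\nabla f|^2-1+O(\lambda^{-1}+\lambda g)+o(1)\Big)+\lambda g\,\theta\Big(\nu\cdot\nabla f+O(\lambda g)\Big),$$
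with all functions evaluated at $x$. The errors in the brackets are $O(1/\Lambda)+o(1)$.

In case (a), compactness makes the first bracket negative. The second is negative wherever $\theta>0$, since such points are within $O(g)$ of $\partial D$. In case (b), the first bracket is positive on $U$, and $\theta=0$ there. □

**(3) Neighborhoods lie between balls:** A crude comparison is enough, so we need no limit theorem for shortest paths.

**Lemma 3.3.** *Almost surely, for every $j$ and $s>0$ there is $r_0>0$ such that, for large $n$,*
$$\mathcal X_n\cap B(x_j,r_0)\subset\mathsf{NB}^s_n(x_j)\subset B(x_j,2s).$$

*Proof.* An edge out of $x$ has length less than $2g\hat\varepsilon(x)$. This gives the second inclusion.

For the first, apply (B) to the cubes of a grid of mesh proportional to $g$. For each fixed $c>0$, every ball of radius $cg$ inside $D$ then contains $\Omega(ng^d)$ vertices. Choose $0<\kappa<1/6$ with $h\ge h(1)/2$ on $[1-6\kappa,1]$.

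Consider vertices $x,y$ with $B(x,r)\subset D$ and $|x-y|\le\kappa r$, where $r=\varepsilon_n(x)$. Take a ball of radius $\kappa r$ centered at distance $(1-3\kappa)r$ from $x$. Each vertex $z$ in it satisfies
$$|z-x|,\ |z-y|\in[(1-5\kappa)r,(1-\kappa)r],\qquad\varepsilon_n(z)=(1+o(1))r.$$
Given the points, the paths $x\to z\to y$ are thus present independently, each with probability at least $h(1)^2/4$. The probability that some such pair $x,y$ has no two-step path is at most $n^2e^{-cng^d}$, which is summable.

Hence, for some $\gamma>0$ and all large $n$, any two vertices near $x_j$ and within $\gamma g$ of each other are joined in two steps. Given a vertex $y\in B(x_j,r_0)$, cut $[x_j,y]$ into $O(r_0/g+1)$ pieces of length at most $\gamma g/3$. Choose a vertex within $\gamma g/3$ of each cut point. Joining these gives a path from $x_j$ to $y$ of weight at most $C(r_0/g+1)$, which is below $s/g$ when $r_0$ is small. □

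**(4) Proving consistency:** A geodesic of $D$ that avoids the boundary is a straight segment in the interior. We apply Lemma 3.2 to two perturbations of the coordinate along this segment.

**Theorem 3.4.** *The following holds almost surely. Suppose a geodesic from $x_i$ to $x_j$ avoids $\partial D$. Let $\delta>0$ and $0<s\le\delta/3$, and let $T$ be the hitting time of $\mathsf{NB}^s_n(x_j)$ by the reweighted walk from $x_i$. There is $b>0$ such that, for all large $n$ and all $\hat\beta\in[b,1/(bg_n^2)]$,*
$$\left|-\frac{\sigma}{\sqrt{2\hat\beta}}\log\mathbb E\big[e^{-\hat\beta g_n^2T}\big]-|x_i-x_j|\right|<\delta.\tag{4}$$

*Proof.* Put $u=\mathbb E e^{-\beta T}$, so that the estimate in (4) is $-\lambda^{-1}\log u$. We may assume $\ell=|x_i-x_j|>0$. Let $v=(x_j-x_i)/\ell$, and write $x=x_i+a(x)v+w(x)$ with $w(x)\perp v$. Fix a small $\eta\in(0,1)$.

*Upper bound on $u$.* Take
$$f=(1-2\eta)\Big[a+\eta^2(v\cdot\nu+\eta)e^{-\rho/\eta^2}\Big].$$
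On $D$, the gradient of the bracket is
$$v-(v\cdot\nu+\eta)e^{-\rho/\eta^2}\nu+O(\eta^2).$$
Its norm is at most $1+\eta+O(\eta^2)$, because $I-t\nu\nu^{\mathsf T}$ is a contraction for $0\le t\le1$. On $\partial D$, its inner product with $\nu$ is $-\eta+O(\eta^2)$. So Lemma 3.2(a) applies.

We have $f=a+O(\eta)$ on $D$, and $a(X_T)\ge\ell-2s$ by Lemma 3.3. Optional stopping gives $\mathbb E[M_T;T<\infty]\le M_0$, and hence
$$-\lambda^{-1}\log u\ge\ell-2s-O(\eta).\tag{5}$$

*Lower bound on $u$.* Take instead
$$f=(1+\eta)a-(2\ell+1)|w|^2/\eta^2,\qquad U=\{f\ge-\eta,\ a\le\ell\}.$$
On $U$ we have $-\eta\le a\le\ell$ and $|w|\le\eta$. For small $\eta$, the set $U$ is therefore a compact subset of $\operatorname{int}D$. Since $|\nabla f|\ge1+\eta$, Lemma 3.2(b) applies.

Let $\tau$ be the exit time from $U$. The stopped submartingale is bounded, starts at $1$, and tends to $0$ on $\{\tau=\infty\}$. On $\{\tau<\infty\}$ there are two cases.

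- If $f(X_\tau)<-\eta$, then $M_\tau\le e^{-\lambda\eta}$.
- Otherwise the last step crossed $a=\ell$, so $X_\tau\in B(x_j,2\eta)$ and $f(X_\tau)\le\ell+C\eta$ for large $n$. Taking $2\eta<r_0$ in Lemma 3.3 gives $T\le\tau$, so $M_\tau\le e^{\lambda(\ell+C\eta)}e^{-\beta T}$.

Optional stopping yields $1\le e^{-\lambda\eta}+e^{\lambda(\ell+C\eta)}u$. Once $\lambda\eta\ge\log2$, this implies
$$-\lambda^{-1}\log u\le\ell+O(\eta).\tag{6}$$

Choose $\eta$ so that the $O(\eta)$ terms in (5) and (6) are smaller than $\delta/3$. Then choose $b$ large enough for both uses of Lemma 3.2 and for $\lambda\eta\ge\log2$. □

The factor $\sigma$ is absent from [9, Theorem 4.5]. It cannot be dropped: the exact density $\hat p=p$ is unchanged by (1), so without $\sigma$ the estimate approximates $|x_i-x_j|/\sigma$. Alternatively, one can use $\sigma\hat\varepsilon$, scaled to be at least $1$, in the holding probabilities. The same proof then gives the formula as printed there.

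## 4 The role of smoothing

Call the walk *unsmoothed* if it uses $\hat p$ in place of $\tilde p$. The argument of [9] begins by asserting that this walk converges to reflected Brownian motion. Whenever it does, our two barriers give consistency without (1) or (R).

**Corollary 4.1.** *Suppose the unsmoothed walk $X_{\lfloor t/g^2\rfloor}$ from $x_i$ converges in law, in Skorokhod space, to normally reflected Brownian motion $Y$ in $D$ with covariance $\sigma^2I$. With $x_i,x_j,\delta,s$ as in Theorem 3.4, it satisfies (4) for each sufficiently large fixed $\hat\beta$ and all large $n$.*

*Proof.* Write $dY=\sigma\,dW+\nu\,dK$, where $K$ is the boundary local time. By Itô's formula, the finite variation part of $M=e^{\lambda f(Y)-\hat\beta t}$ is
$$M\Big[\hat\beta\big(|\nabla f|^2-1+\lambda^{-1}\Delta f\big)\,dt+\lambda\,\nu\cdot\nabla f\,dK\Big].$$
So Lemma 3.2 holds for $Y$ when $\lambda$ is large. The proof above gives (5) for the hitting time of the closed ball $\bar B(x_j,2s)$, and (6) for that of the open ball $B(x_j,r_0)$. At continuous paths these times are respectively lower and upper semicontinuous. The portmanteau theorem and Lemma 3.3 transfer both bounds to $T$. □

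The Brownian limit can fail, however. The proof of [9, Lemma S4.3] replaces estimated weights by their limits inside a first moment. This costs $o(g)$, whereas a diffusion limit by that method needs $o(g^2)$. The loss is real.

**Theorem 4.2.** *There is a spatial graph on $[0,1]$, with uniform density, indicator kernel, and deterministic radii, on which the unsmoothed walk almost surely satisfies*
$$\mathbb E\big[e^{-\hat\beta g_n^2T}\big]\to1\qquad\text{for all }x_i<x_j\text{ and all }s,\hat\beta>0.$$
*Here $\hat\varepsilon$ is any uniformly consistent scale estimator, and $\hat p$ may be either (i) a certain uniformly consistent function of the out-degree, or (ii) the density estimator of [8].*

*Proof.* The radii oscillate slightly, and the estimator inherits the oscillation. Together they produce a drift much larger than $g^2$. The full proof is in Section S1. □

On this graph the unsmoothed estimate of $|x_i-x_j|$ tends to zero whenever $x_i<x_j$.

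## 5 Conclusion

Consistency of the log-LTHT follows from two moments of one step and two explicit test functions. The proof tolerates any interior drift of order $g_n^2$, so it never has to identify a limiting process. Smoothing brings every uniformly consistent density estimate within this tolerance.

# Supplementary materials

## S1 The unsmoothed walk can be inconsistent

This section proves Theorem 4.2. It is not used in the proof of consistency.

Take $D=[0,1]$, $p\equiv1$, $h=1_{[0,1]}$, and $g=n^{-1/4}$. Let $\psi$ have period $1$, with values $1,0,-1$ on $[0,\frac14),[\frac14,\frac34),[\frac34,1)$ respectively. For an integer $m\ge3$, put
$$R(z)=m-\psi(z)/2,\qquad\varepsilon_n(x)=(g/m)\,R(mx/g).$$
In the coordinate $z=mx/g$, a vertex points to all other vertices within distance $R(z)$, and $2R(z)$ is an integer. Call $x\to y$ a *bulk edge* if $x\in[1/m,1-1/m]$.

For $d=1$, the estimator of [8, Corollary 2.2] is proportional to $\deg^{2/3}\pi^{1/3}$. Here $\deg$ is the out-degree and $\pi$ is the stationary distribution of the simple random walk. The gaps between sample points are $o(g)$, so $\pi$ is unique and positive for large $n$.

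### S1.1 The stationary distribution is locally flat

We use Harris's theorem [7]: if a Markov chain on $\mathbb R$, from every starting point, a.s. visits every set of positive Lebesgue measure infinitely often, then its $\sigma$-finite invariant measure is unique up to a constant.

**Lemma S1.1.** *For fixed $m$, almost surely $\pi(y)/\pi(x)\to1$ uniformly over bulk edges.*

*Proof.* Consider the transition density $k(z,y)=1_{|y-z|\le R(z)}/(2R(z))$ on $\mathbb R$. Since $2R(z)$ is an integer, $\sum_{l\in\mathbb Z}k(z+l,y)=1$ for almost every $z$. Thus $\int k(z,y)\,dz=1$, and Lebesgue measure is invariant.

The corresponding chain is a martingale with bounded increments that do not tend to zero. It therefore oscillates between $\pm\infty$ and visits $[-m,m]$ infinitely often. From there it reaches any given set of positive measure with probability bounded below. So Harris's theorem applies.

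Now take any sequence of bulk edges, one in each $G_n$. Use the coordinate $z$, translated by an integer so that the tail of the edge lies in $[0,1)$. The endpoints of $D$ recede to infinity. With $N=ng/m$, (B) shows that intervals $I$ in any bounded region contain $N(|I|+o(1))$ vertices. For $\mu_n=\pi/\pi([0,1))$, stationarity gives
$$N\mu_n(\{y\})=(1+o(1))\int k(z,y)\,\mu_n(dz),\tag{7}$$
locally uniformly over vertices $y$.

Since $R\ge2$, equation (7) makes the masses of adjacent unit intervals comparable. Hence $\mu_n$ is locally bounded, and by (7) so is $N\mu_n(\{y\})$. Every subsequence thus has a further subsequence converging vaguely to a measure $\mu$ with locally bounded density and $\mu([0,1))=1$.

Each $k(\cdot,y)$ is a step function with boundedly many steps. So the right side of (7) converges locally uniformly to the continuous function $\int k(z,y)\,\mu(dz)$, which must be the density of $\mu$. Thus $\mu$ is invariant and equals Lebesgue measure. We conclude that $N\mu_n(\{y\})\to1$ locally uniformly, which proves the lemma. □

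### S1.2 Proof of Theorem 4.2

**Choosing the estimators:** By Lemma S1.1, choose increasing $n_m\ge e^m$ such that, with probability at least $1-2^{-m}$, the error in that lemma is at most $m^{-3}$ for all $n\ge n_m$. Use the value $m$ when $n_m\le n<n_{m+1}$. Then $m\to\infty$ and $m\le\log n$, so we have a spatial graph with $\bar\varepsilon\equiv1$. By Borel–Cantelli, $\pi(y)/\pi(x)=1+O(m^{-3})$ on bulk edges.

For (i), take
$$\hat p=\max\{\deg/(2ng),\,1-1/m\}^{2/3}.$$
By (B), $\deg/(2ng)\le\varepsilon_n/g+O(g)$, with equality at distance more than $2g$ from $\partial D$. So this estimator is uniformly consistent. Moreover, both (i) and (ii) satisfy
$$\frac{\hat p(y)}{\hat p(x)}=\left(\frac{\varepsilon_n(y)}{\varepsilon_n(x)}\right)^{2/3}\big(1+o(m^{-2})\big)\quad\text{on bulk edges.}\tag{8}$$

**Computing the drift:** In the coordinate $z$, the weights are, up to the error in (8), proportional to the periodic function
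$$\omega=(R/m)^{-2/3}=1+\psi/(3m)+O(m^{-2}).$$
Let $\bar\omega$ be its mean, and let $V$ be the periodic primitive of $\omega-\bar\omega$ with mean zero. Then $V=\Psi/(3m)+O(m^{-2})$, where $\Psi$ is periodic and
$$\Psi(z)=\min\{z,\tfrac14,1-z\}-\tfrac3{16}\quad\text{on }[0,1].$$
By construction, $z+R(z)$ always lies in $[\frac14,\frac34]$ modulo $1$, where $\Psi=\frac1{16}$. Write $R=R(z)$. Since $2R$ is an integer, integration by parts gives
$$\frac{\int_{-R}^Rt\,\omega(z+t)\,dt}{\int_{-R}^R\omega(z+t)\,dt}=\frac{V(z+R)}{\bar\omega}=\frac1{48m}+O(m^{-2}).$$
By (B) and (8), the mean jump on the graph, conditionally on moving, differs from this by $O(mg)+o(1/m)=o(1/m)$. In the original coordinate, the walk therefore has drift at least $cg/m^2$ throughout $[1/m,1-1/m]$.

**Completing the proof:** Stop the walk when it leaves $[x_i/2,x_j]$, and let $t_n=\lceil2m^2/(cg)\rceil$. Up to time $t_n$, its martingale part has variance $O(g^2t_n)=O(gm^2)\to0$. By Doob's inequality, that part is uniformly $o(1)$ in probability.

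A walk that has not stopped by time $t_n$ has accumulated drift at least $2$. So, with probability tending to one, the walk exits by time $t_n$, and it exits on the right. It is then within $2g$ of $x_j$, hence in $\mathsf{NB}^s_n(x_j)$ by Lemma 3.3. Thus $\mathbb P(T\le t_n)\to1$. Since $g^2t_n\to0$, we obtain $\mathbb E[e^{-\hat\beta g^2T}]\to1$. □
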